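\documentclass[pre,reprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem*{lemma}{Lemma}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Counting the parameters that survive coarse-graining: a phase rule for critical points}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The number of relevant parameters at a critical point is usually identified with the number of knobs that must be tuned to reach it. We use the Fisher information metric to show that this identification can fail in short-range lattice models, and we find the rule that replaces it. In a $d$-dimensional system of size $L$, write the eigenvalues of the metric, increased by $L^d$, as $L^{2y_1}\ge L^{2y_2}\ge\cdots$. Consider any classical or quantum system whose parameters couple to observables of size $O(L^d)$, along a geometric sequence of sizes. For almost every value of the untuned parameters, every point reached with $k$ knobs asymptotically obeys $\sum_{i>k}(2y_i-d)\le\sum_{i\le k}(d-y_i)$. Conversely, every list of exponents in $[d/2,d]$ obeying this rule is reached, to any accuracy and for an open set of untuned parameters, in a nearest-neighbor model on $\Z^d$, $d\ge2$, with aperiodically arranged couplings. A single knob can therefore produce any number of relevant directions whose information survives coarse-graining. The usual count is restored almost everywhere on smooth critical sets, and at points that obey a nondegenerate form of finite-size scaling.
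\end{abstract}

\maketitle

A material has a great many microscopic couplings, yet its behavior near a critical point is governed by two or three. The renormalization group (RG) accounts for this by a counting rule. A fixed point with $m$ \textit{relevant} directions attracts a surface of codimension $m$, so an experimenter with $k$ knobs meets only critical points with $m\le k$~\cite{wilson}. On this view, effective theories are simple because laboratories have few knobs. The argument presupposes that a smooth RG map exists and that its critical trajectories converge. Neither is known for a general lattice model.

Here we study the counting rule with information geometry~\cite{amari}, which requires no RG map. We consider Boltzmann distributions on a finite set of states $\sigma$, with parameters $\theta\in\R^n$ coupled to observables $\Phi=(\Phi_1,\dots,\Phi_n)$. The distribution and its Fisher Information Matrix (FIM) are
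\begin{align}
P_\theta(\sigma)&=e^{\theta\cdot\Phi(\sigma)-H(\sigma)-F(\theta)},\\
g(\theta)&=\nabla^2F(\theta)=\Cov(\Phi),
\end{align}
where $F$ is the logarithm of the partition function. Large eigenvalues of $g$ mark the parameter combinations that data determine well.

Machta \textit{et al.}~\cite{machta} observed numerically that decimating the critical Ising model leaves two eigenvalues of the FIM nearly unchanged and shrinks the rest. Raju, Machta and Sethna~\cite{raju} explained this by arguing that the RG preserves the singular part of the metric. They proposed that the directions which do not contract be used to identify relevant parameters in systems with no known RG. This makes the counting question meaningful for every model: how many such directions can there be?

In this letter we answer the question at the level of power laws. The counting rule is false in general. We construct nearest-neighbor models, with aperiodic couplings and an exact RG, in which one knob reaches a critical point with $n$ preserved directions, for an open set of values of the other $n-1$ parameters. What holds instead, for almost every value of the untuned parameters, is an inequality among the exponents. It bounds the number of directions that diverge at a given power, however many microscopic couplings there are. The examples come arbitrarily close to every list of exponents that the inequality allows, so no stronger rule of this kind holds.

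For first-order transitions the counting rule is Gibbs' phase rule, which Israel derived from convexity as a bound on Hausdorff dimension~\cite{israel}. Wheeler and Griffiths used thermodynamic stability to restrict divergences along smooth critical loci, and postulated a general geometry for them~\cite{wheeler}. Theorem~\ref{integer}(a) below is a finite-size form of their kind of argument. For a fixed convex function, Buczolich and Seuret bounded the dimension of the set of points with one given H\"older exponent~\cite{buczolich}.

The closest earlier estimate is Mooney's (Theorem 3.1 and Remark 3.4 of Ref.~\cite{mooney}). Read as a statement about a free energy, it corresponds to $\sum_i(2y_i-d)\le kd$ in the notation below. Our rule replaces $kd$ by $y_1+\dots+y_k$ and applies directly to the FIM of finite systems. We borrow Mooney's devices of adding a quadratic and packing the image of the gradient. We cover ellipsoids as in the dimension theory of attractors~\cite{douady}, and the packing is related to the counting of distinguishable models~\cite{counting}. Chaotic RG maps have long been known on hierarchical lattices~\cite{chaos}. The mechanism that makes our chaotic critical points reachable is the \textit{blender} of Bonatti and D\'iaz~\cite{blender}.

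We begin with the formalism and the two main statements. We then solve the examples, and afterwards treat arbitrary systems with a free energy.

Fix an integer $b\ge2$ and a sequence of systems of size $L=b^j$ and volume $V=L^d$, $j=1,2,\dots$. Our one standing assumption is that $\Phi$ is extensive, in units where $|\Phi|\le V$. The Hamiltonian $H$ and the boundary conditions are arbitrary. Constants $C$ do not depend on $j$. If $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $g$, we define effective exponents $y_i=y_i(\theta,L)$ by
\begin{equation}
\label{exponents}
V+\lambda_i=L^{2y_i}.
\end{equation}
Thus $d/2\le y_i\le d+o(1)$. The susceptibility $\lambda_i/V$ diverges as a power of $L$ when $y_i$ stays above $d/2$ by a fixed amount. At an RG fixed point, finite-size scaling identifies such a $y_i$ with an RG exponent.

The directions of divergent susceptibility are the ones that survive. A coarse-graining replaces $\sigma$ by an observation $Y$, by a rule independent of $\theta$. The FIM of $Y$ is $\tilde g=\Cov\langle\Phi\,|\,Y\rangle$, so the information lost is
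\begin{equation}
\label{loss}
g-\tilde g=\langle\Cov(\Phi\,|\,Y)\rangle\ge0 .
\end{equation}
For random decimation, the screening argument of Ref.~\cite{raju} has a short rigorous counterpart.

\begin{proposition}
Let the spins occupy at most $CV$ sites of $\Z^d$. Let $H$ and $\Phi$ be sums of uniformly bounded terms, one for each site $x$, depending only on the spins in the cube of radius $r$ about $x$. Observe each spin independently with probability $\rho\in(0,1)$. Then for every unit vector $v$,
\begin{equation}
\frac{1-\rho}{(2r+1)^d}\,W(v)\le v\cdot(g-\tilde g)v\le C_\rho V,
\end{equation}
where $W(v)=\sum_x\langle\Var(v\cdot\Phi\,|\,\text{all spins except }\sigma_x)\rangle$.
\end{proposition}

\begin{proof}
Form $\hat\Phi$ by keeping the terms of $\Phi$ whose spins are all observed, each divided by the probability of that event. Given $\sigma$, the terms of $\hat\Phi-\Phi$ are bounded, centered, and independent at distances above $2r$. Hence $\langle|\hat\Phi-\Phi|^2\rangle\le C_\rho V$. The conditional mean does at least as well as $\hat\Phi$, which gives the upper bound.

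For the lower bound, reveal in addition all spins outside one coset of $(2r+1)\Z^d$. This can only decrease the loss. The spins still hidden are conditionally independent and $\Phi$ is additive in them, so their variances add. Now average over the cosets.
\end{proof}

Suppose that $W(v)\ge V/C$, which says that the coupling acts on a positive fraction of the spins. Then the fraction of information retained in direction $v$ tends to one exactly when $v\cdot gv/V\to\infty$.

Call the first $k$ coordinates of $\theta$ the \textit{knobs}, and the other $n-k$ the \textit{material}. Define
\begin{equation}
\label{rule}
S_k(y)=\sum_{i>k}(2y_i-d)-\sum_{i\le k}(d-y_i).
\end{equation}
Our main results say that $k$ knobs can reach the exponents $y$ precisely when $S_k(y)\le0$, in the following sense.

\begin{theorem}
\label{examples}
Let $d\ge2$, $1\le k<n$ and $\epsilon>0$. Let $d\ge y_1^*\ge\dots\ge y_n^*\ge d/2$ satisfy $S_k(y^*)\le0$. For some $b$ there is a nearest-neighbor model on cubes in $\Z^d$ of side comparable to $L=b^j$, with finitely many spin states, finitely many types of finite couplings arranged aperiodically, and $n$ single-site fields $\theta$, that has the following property. For every material in an open set there is a setting of the $k$ knobs at which:

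(a) $|y_i-y_i^*|<\epsilon$ for all $i$ and all large $L$, and all $n$ susceptibilities diverge as powers of $L$;

(b) the infinite-volume free energy fails to be twice differentiable along every line through $\theta$.

For $d=2$ the model can instead be taken translation invariant and of finite range, if hard constraints and a prescribed boundary condition are allowed.
\end{theorem}

\begin{theorem}
\label{phaserule}
Let $0\le k<n$. For any sequence of systems as above, there is a set of zero $(n-k)$-dimensional Hausdorff measure outside which every $\theta$ satisfies
\begin{equation}
\label{bound}
L^{S_k(y)}\le(\log L)^{n+2}\quad\text{for all large }j.
\end{equation}
In particular, for Lebesgue-almost every material, $\limsup_j S_k(y)\le0$ at every setting of the knobs. The same holds for finite quantum systems with $F=\log\Tr e^{\theta\cdot\Phi-H}$, $g=\nabla^2F$, and operator norms $\|v\cdot\Phi\|\le V$ for unit $v$.
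\end{theorem}

Since $S_k$ increases with each $y_i$, the bound also holds for every coarse-grained metric $\tilde g$. For the same reason it gives, for $m>k$,
\begin{equation}
\label{mth}
y_m\le\frac d2+\frac{dk}{2(2m-k)}+o(1).
\end{equation}
For $0<\delta\le d/2$, at most $k/2+kd/(4\delta)$ exponents can therefore be asymptotically as large as $d/2+\delta$, whatever the value of $n$. At $\delta=d/2$, the case of phase coexistence, this number is $k$, as in Gibbs' rule. Theorem~\ref{examples} with $n=m$ and equal exponents shows that Eq.~\eqref{mth} is optimal. In three dimensions, for instance, one knob can reach a point with two exponents arbitrarily close to $2$.

We prove Theorem~\ref{examples} by first solving a model on a tree, where the RG is exact. After moving $y^*$ slightly we may assume that all the inequalities in the hypothesis are strict. We take $b$ large and put $B=b^d$.

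Place spins with values $0,1,\dots,n$ on the $B$-ary tree of depth $j$, which has $V$ leaves. A vertex with spin $s$ whose children have spins $\sigma=(\sigma_1,\dots,\sigma_B)$ contributes a weight $w(s,\sigma)$. Let $N(\sigma)\in\Z^n$ count the entries equal to $1,\dots,n$, and let $\Phi$ be the same count over all leaves. Define
\begin{equation}
z_s(\theta)=\sum_\sigma w(s,\sigma)e^{\theta\cdot N(\sigma)},\qquad R_s=\log\frac{z_s}{z_0}.
\end{equation}
Summing over the leaves gives the model of depth $j-1$ with parameters $R(\theta)=(R_1,\dots,R_n)$. With $G=\log z_0$,
\begin{equation}
\label{recursion}
F_j(\theta)=B^{j-1}G(\theta)+F_{j-1}(R(\theta)).
\end{equation}
This is an RG of the form assumed in Ref.~\cite{raju}. Any polynomials in $e^{\theta_1},\dots,e^{\theta_n}$ with nonnegative coefficients and degree at most $B$ can serve as the $z_s$.

We design $R$ to have many expanding branches. Put
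\[
a_i=\lceil b^{y_i^*}\rceil,\qquad \delta_i=\frac{8a_i}{B},\qquad q=\frac1{8n},
\]
and let $A=\mathrm{diag}(a_i)$ and $Q=[-q,q]^n$. Superscripts $+$ and $-$ denote the first $k$ and the last $n-k$ coordinates. Each branch has a \textit{center} $c\in B^{-1}\Z^n$. The part $c^+$ runs over the points of $\prod_{i\le k}\delta_i\Z$ in $\frac12Q^+$. Given $c^+$, the part $c^-$ runs over the points of a shifted grid $\tau(c^+)+\prod_{i>k}\delta_i\Z$ in $2Q^-$. We choose the shifts $\tau(c^+)\in B^{-1}\Z^{n-k}$ so that every $u\in Q^-$ has a center with
\begin{equation}
\label{cover}
a_i|u_i-c_i|\le q/2\quad\text{for all }i>k.
\end{equation}
Since $a_i\ll B$, this needs $O(\prod_{i>k}a_i\delta_i)$ different shifts. The number of values of $c^+$ is of order $\prod_{i\le k}\delta_i^{-1}$. The ratio of the two is $O(b^{S_k(y^*)})$, so the choice is possible for large $b$. This is the only place where the inequality $S_k(y^*)<0$ is used.

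Let $N_0=\lceil B/4n\rceil(1,\dots,1)$ and set
\begin{equation}
\label{weights}
z_s=e^{\theta\cdot N_0+\frac B2|\theta|^2}\sum_c e^{-\frac B2|\theta-c|^2+a_s(\theta_s-c_s)},
\end{equation}
where the last term in the exponent is omitted for $s=0$. The terms in $|\theta|^2$ cancel. What remains is a sum of monomials whose exponents are $N_0+Bc$, with $a_s$ added to entry $s$. These are nonnegative integers with sum at most $B/2+n+a_1\le B$, so Eq.~\eqref{weights} is admissible.

Write $\|\cdot\|$ for the maximum norm. The \textit{window} of a center is $U_c=\{\theta:\|A(\theta-c)\|\le1\}$. Inside it the term $c$ dominates the sum. To see this, let $\theta\in U_c$ and let another center $c'$ first differ from $c$ in coordinate $p$. By construction $|c_p-c_p'|\ge\delta_p$. Since $a_p^2\ge B$,
\[
\Delta:=|\theta-c'|\ge\delta_p-1/a_p\ge4a_p/B .
\]
For $s<p$ we have $a_s|\theta_s-c_s'|\le1$. For $s\ge p$ we have $a_s|\theta_s-c_s'|\le a_p\Delta\le B\Delta^2/4$. The term $c'$ is therefore at most $\exp(1-4a_n^2/B)$, while the term $c$ is at least $e^{-2}$.

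There are at most $B^n$ centers, a derivative costs a factor $O(B)$, and $a_n^2/B$ is a positive power of $b$. For large $b$ it follows that, on each window,
\begin{equation}
\label{affine}
R(\theta)=A(\theta-c)+E(\theta),\qquad\|E\|,\ \|DE\|<\kappa,
\end{equation}
with $\kappa=B^{-2}$.

Equation~\eqref{affine} is an open condition on the weights. We add a small constant to $w$ to make it strictly positive. We also allow the weight $w_l$ at height $l$ to be any sufficiently small perturbation of $w$. Each step then has its own map $R^{(l)}$ obeying Eq.~\eqref{affine}. We write $\theta^{(l)}$ for the parameters after $l$ steps.

The maps preserve a family of cones. Split a vector as $v=(v',v'')$ after coordinate $m$, where $1\le m\le n$, and suppose that $\|v''\|\le\kappa\|v'\|$. If $\hat v=Av+e$ with $\|e\|\le\kappa\|v\|$, then
\begin{equation}
\label{cone}
\|\hat v'\|\ge(a_m-1)\|v'\|,\qquad\|\hat v''\|\le\kappa\|\hat v'\|.
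\end{equation}
The second inequality is empty for $m=n$. Otherwise it holds because $\|\hat v''\|\le(a_{m+1}+1)\kappa\|v'\|$ and $a_{m+1}+2\le a_m$. Equation~\eqref{cone} applies both to tangent vectors and to differences of two points in one window.

We can now show that $k$ knobs suffice to keep the flow in the windows forever. Call the graph of a $\kappa$-Lipschitz map $\gamma:Q^+\to Q^-$ a \textit{sheet}. Given a sheet, choose $c$ from Eq.~\eqref{cover} with $u=\gamma(0)$. For $t$ in the box $U_c^+\subset Q^+$,
\[
\|A^-(\gamma(t)-c^-)\|\le q/2+a_1\kappa q\le3q/4 .
\]
Thus $(t,\gamma(t))$ lies in $U_c$, and the last $n-k$ coordinates of its image lie in $Q^-$. For each $\zeta\in Q^+$, the map
\[
t\mapsto c^++(A^+)^{-1}\big[\zeta-E^+(t,\gamma(t))\big]
\]
is a contraction of $U_c^+$ into itself. Its fixed point gives a point of the sheet whose image lies above $\zeta$. By Eq.~\eqref{cone} with $m=k$, these images form a new sheet.

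So every sheet contains a compact piece, lying in one window, that is mapped onto a sheet. For a material $u\in Q^-$, start from the flat sheet $Q^+\times\{u\}$ and iterate. The preimages of the successive pieces are nested, nonempty and compact. A common point $\theta$ is a setting of the knobs for which every $\theta^{(l)}$ lies both in $Q$ and in a window.

Next we compute the metric at this point. Let $J_l=\partial\theta^{(l)}/\partial\theta$. Let $g^{(l)}$ be the FIM of the model left after $l$ steps, in its own parameters. Given the spins one level up, the blocks are independent, and a block with parent spin $s$ has mean count $\nabla\log z_s$. Equation~\eqref{loss} therefore gives $g^{(l)}=DR^{T}g^{(l+1)}DR+\Gamma_l$. Here $\Gamma_l$ is a sum of $B^{j-l-1}$ averaged block covariances. The weights are positive, so for parameters in any compact set
\begin{equation}
\label{gamma}
C^{-1}B^{j-l}\le\Gamma_l\le CB^{j-l}.
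\end{equation}
Iterating,
\begin{equation}
\label{treemetric}
g=J_j^Tg^{(j)}J_j+\sum_{l<j}J_l^T\Gamma_lJ_l .
\end{equation}

The matrix $g^{(j)}$ is the FIM of the root spin alone and lies between positive constants. Equation~\eqref{cone} with $m=n$ gives $\|J_lv\|\le(a_n-1)^{l-j}\|J_jv\|$, and $(a_n-1)^2\ge2B$ for large $b$. Term $l$ of the sum is thus at most $C2^{l-j}J_j^TJ_j$. Hence $g$ is comparable to $J_j^TJ_j$.

By Eq.~\eqref{cone}, $J_j$ stretches every vector in the span of the first $m$ axes by at least $(a_m-1)^j$. Its $m$th singular value is therefore at least $C^{-1}(a_m-1)^j$. By Hadamard's inequality, the product of all the singular values is at most $\prod_i(a_i+1)^j$. For large $b$ these two facts give
\begin{equation}
C^{-1}(a_m-1)^{2j}\le\lambda_m\le C(2a_m)^{2j}.
\end{equation}
This proves (a) on the tree. All $n$ directions are relevant in the RG sense, since $J_l$ expands all of them. They are also preserved by the RG itself. Discarding the spins below height $l$ removes only the first $l$ terms of the sum in Eq.~\eqref{treemetric}, which is a fraction $O(2^{l-j})$ of the information in any direction.

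For (b), note that positivity of the weights confines the ranges of all the $R^{(l)}$ to one compact set. Equation~\eqref{recursion} then shows that $f=\lim F_j/V$ exists. Let $\|v\|=1$ and let $t\neq0$ be small. Since $\theta^{(l+1)}\in Q$, every point within distance $1/(2a_1)$ of $\theta^{(l)}$ lies in the same window. The orbits of $\theta$ and $\theta+tv$ therefore separate by a factor of at least $a_n-1$ per step, until their distance first exceeds $1/(2a_1)$. This happens at a step $l$ with $(a_n-1)^l|t|\le C$.

The second difference $F_j(\theta+tv)+F_j(\theta-tv)-2F_j(\theta)$ is the sum of the relative entropies of $P_\theta$ with respect to $P_{\theta\pm tv}$. Relative entropy cannot increase when the spins below height $l$ are discarded. After they are discarded, the relative entropy with respect to $P_{\theta+tv}$ is still at least $C^{-1}B^{j-l}$, by $g^{(l)}\ge\Gamma_l$ and Eq.~\eqref{gamma}. Dividing by $V$ and letting $j\to\infty$,
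\begin{equation}
f(\theta+tv)+f(\theta-tv)-2f(\theta)\ge C^{-1}|t|^{\frac{\log B}{\log(a_n-1)}} .
\end{equation}
The exponent is less than $2$, which proves (b) on the tree.

To place the model on $\Z^d$, we replace the edges of the tree by ordered ferromagnets. A block of height $0$ is one site carrying a leaf spin. A block of height $l$ is a cube containing a cubic array of $B$ blocks of height $l-1$. These are separated from each other and from the outside by a \textit{corridor} made of slabs of thickness $l$. The sides obey $L_l=bL_{l-1}+(b+1)l$, so $L_l$ is comparable to $b^l$.

The tree spin of a block sits at its lowest corner. The corridor carries $B$ independent nearest-neighbor Potts ferromagnets with $n+1$ states and coupling $\beta$, one for each sub-block. The tree spin of sub-block $i$ is joined by one Potts bond to the $i$th ferromagnet at an adjacent corridor site. At the lowest corner of the block, the $B$ Potts spins and the tree spin interact through $w$. Only finitely many kinds of site and bond occur, and all energies are finite.

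Sum out one ferromagnet, holding its two terminal spins $s,s'$ fixed. Up to a constant factor the result is $(1-\pi)\delta_{ss'}+\pi/(n+1)$, where $\pi$ is the probability that the terminals are disconnected in the random-cluster representation. That measure dominates independent bond percolation with closing probability $\eta\le(n+1)e^{-\beta}$~\cite{grimmett}.

The terminals are joined by the extra bond and at most $d$ straight segments. Each segment lies in a planar $l\times L_l$ rectangle inside the corridor. If its ends are disconnected within that rectangle, they are separated by a dual path or circuit of some number $t$ of closed bonds. When $t<l$ this path cannot cross the rectangle, so it lies within distance $O(t)$ of one of the ends. Hence
\[
\pi\le C\sum_{t\ge1}t^2(3\eta)^t+Clb^l\sum_{t\ge l}(3\eta)^t ,
\]
which tends to zero as $\beta\to\infty$, uniformly in $l$. For large finite $\beta$, the tree spins thus follow the tree model with weights $w_l$ as close to $w$ as we please. The function $F$ changes only by a constant, so (a) and (b) carry over.

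For the translation-invariant version we draw the tree with local constraints, in the spirit of Robinson's tilings~\cite{robinson}. Take $d=2$, $b$ a power of two, and the box $0<x_1,x_2<2L$. Let $\ord x$ be the exponent of $2$ in $x$, with $\ord0=0$. Call a site a \textit{node} if $\ord x_1=\ord x_2$ and a \textit{junction} if $\ord x_1=\ord x_2+1$. In each row join the first node to the second, the third to the fourth, and so on. In each column join the junctions in the same way. Each horizontal segment has a junction at its midpoint, and each vertical segment has a node at its midpoint. The result is a complete binary tree whose $V$ leaves are the sites with both coordinates odd.

Let each line on which one of $x_1$, $x_2$, $x_1\pm x_2$, $x_1\pm2x_2$ has a constant value $p$ carry two bits. They are constrained to be constant along the line, and the boundary condition sets them to the parities of $p$ and $\ord p$. Now $\ord x_1=\ord x_2$ exactly when these two numbers have the same parity and at least one of $\ord(x_1\pm x_2)$ has the other parity. Applying this test to $(x_1,x_2)$ and to $(x_1,2x_2)$, we can recognize nodes, junctions and leaves from the bits at a site. One more bit on each edge starts at zero on the left and bottom boundaries, and flips at nodes along rows and at junctions along columns. It marks the segments, together with a spare one from the root to the boundary.

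Each marked edge carries a list of fewer than $B$ spins, which is copied from edge to edge between vertices of the tree. A leaf emits its own spin. Every other vertex emits the concatenation $\sigma$ of its two incoming lists, unless $\sigma$ has length $B$. In that case it emits a single spin $s$ with weight $w(s,\sigma)$. The boundary places no condition on the lists. These rules are local and translation invariant, and they reproduce the tree model exactly. This completes the proof of Theorem~\ref{examples}.

The examples work by fitting as many branches as possible into a polynomial of bounded degree. A general system has no branches, but it has the same limitation, because the mean of $\Phi$ must lie in a ball of radius $V$. We show that a point with a large metric uses up a large part of that ball. Put
\[
\bar F=F+\tfrac12V|\theta|^2,\qquad\bar g=g+V,\qquad h=\log(36V),
\]
so that $\bar g$ has eigenvalues $L^{2y_i}$. Write $|v|_\theta^2=v\cdot\bar g(\theta)v$.

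\begin{lemma}
Every subset $\Omega$ of a fixed ball in $\R^n$ contains a finite set $\mathcal N$ such that
\begin{equation}
\label{packing}
\sum_{\theta\in\mathcal N}\sqrt{\det\bar g(\theta)}\le CV^n
\end{equation}
and the ellipsoids $\{\theta':|\theta'-\theta|_\theta\le8(n+1)h\}$, $\theta\in\mathcal N$, cover $\Omega$.
\end{lemma}

\begin{proof}
Let $\bar F^*$ be the Legendre transform of $\bar F$, and define
\begin{gather*}
D(\theta,e)=\bar F(\theta)+\bar F^*(e)-\theta\cdot e\ge0,\\
K_\theta=\{e:D(\theta,e)\le h\}.
\end{gather*}
The set $K_\theta$ is closed and convex. For unit $v$ we have $D(\theta,e)\ge v\cdot e-\bar F(\theta+v)+\bar F(\theta)$, so all the $K_\theta$ lie in one ball of radius $CV$.

We first show that the width of $K_\theta$ in a unit direction $v$ is at least $\frac12|v|_\theta$. The function
\[
\psi(t)=\bar F(\theta+tv)-\bar F(\theta)-tv\cdot\nabla\bar F(\theta)
\]
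is the cumulant generating function of $X=X_0+\sqrt V Z$. Here $X_0$ is centered with $|X_0|\le2V$, and $Z$ is an independent standard Gaussian. In the quantum case this follows from Stahl's theorem~\cite{stahl}: for Hermitian $M$ and $M'$, the function $\Tr e^{M+tM'}$ equals $\int e^{tx}d\mu(x)$ for a positive measure $\mu$ on the convex hull of the spectrum of $M'$.

We have $\langle X^2\rangle=|v|_\theta^2\ge V$ and $\langle X^4\rangle\le10V^2\langle X^2\rangle$. The Paley--Zygmund inequality then shows that $|X|\ge\frac12|v|_\theta$ with probability at least $1/(18V)$. After replacing $v$ by $-v$ if necessary, $X\ge\frac12|v|_\theta$ with probability at least $e^{-h}$. Therefore
\[
\psi(t)\ge\tfrac12t|v|_\theta-h\qquad(t>0).
\]
Put $e_t=\nabla\bar F(\theta+tv)$. Then $D(\theta,e_t)=t\psi'(t)-\psi(t)$, which increases from $0$ to $\infty$ because $\psi''\ge V$. At the $t>0$ where it equals $h$, both $e_0$ and $e_t$ lie in $K_\theta$, and
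\[
v\cdot(e_t-e_0)=\psi'(t)=\frac{h+\psi(t)}{t}\ge\tfrac12|v|_\theta .
\]

The centroid of a convex body in $\R^n$ divides each width in a ratio of at most $n:1$~\cite{schneider}. Let $\bar e_\theta$ be the centroid of $K_\theta$, and let $\mathcal E_\theta$ be the image of the unit ball under $\bar g(\theta)^{1/2}/(4n+4)$. Comparing support functions gives $\bar e_\theta+2\mathcal E_\theta\subset K_\theta$. Call $\bar e_\theta+\mathcal E_\theta$ the \textit{core} of $\theta$. Choose $\mathcal N\subset\Omega$ maximal with pairwise disjoint cores. Adding their volumes gives Eq.~\eqref{packing} and shows that $\mathcal N$ is finite.

By maximality, the core of any $\theta'\in\Omega$ shares a point $e$ with the core of some $\theta\in\mathcal N$. For $e'\in\mathcal E_\theta$ we have $e+e'\in K_\theta$ and $e\in K_{\theta'}$. Hence
\begin{align*}
(\theta'-\theta)\cdot e'={}&D(\theta,e+e')+D(\theta',e)\\
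&-D(\theta,e)-D(\theta',e+e')\le2h .
\end{align*}
Maximizing over $e'$ gives $|\theta'-\theta|_\theta\le8(n+1)h$.
\end{proof}

To prove Theorem~\ref{phaserule}, apply the lemma to the set $\Omega_j$ of points in a fixed ball at which $L^{S_k(y)}>(\log L)^{n+2}$. Each covering ellipsoid has semi-axes $r_i=8(n+1)hL^{-y_i}$, in increasing order. It can be covered by $C\prod_{i>k}(r_i/r_{k+1})$ cubes of side $r_{k+1}$. The $(n-k)$th powers of the diameters of these cubes add up to at most
\begin{equation}
C\prod_{i>k}r_i\le Ch^{n-k}\,L^{-S_k(y)}\,\frac{\sqrt{\det\bar g}}{V^n},
\end{equation}
where we used $S_k=\sum_iy_i+\sum_{i>k}y_i-nd$.

By Eq.~\eqref{packing}, the total over all the ellipsoids is at most $Ch^{n-k}(\log L)^{-n-2}\le Cj^{-2}$. This is summable in $j$. The points that belong to infinitely many $\Omega_j$ therefore form a set of zero $(n-k)$-dimensional Hausdorff measure. Taking a countable union of balls proves Eq.~\eqref{bound}. The projection of the exceptional set onto the last $n-k$ coordinates has Lebesgue measure zero, which gives the statement about materials. This completes the proof of Theorem~\ref{phaserule}.

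Familiar critical points obey the stronger rule $m\le k$. Either of two regularity properties forces it, again without an RG map. One is smoothness of the critical set. The other is finite-size scaling at each point separately, with no uniformity from point to point.

To state the second property, let $v_1,\dots,v_n$ be orthonormal eigenvectors of $g=g_j$ in a classical system. Let $X$ be the vector of normalized fluctuations $X_i=\lambda_i^{-1/2}v_i\cdot(\Phi-\langle\Phi\rangle)$. For $1\le m<n$, call $\theta$ a \textit{scaling point of order $m$} if the following hold as $j\to\infty$.

(i) $\lambda_n\to\infty$, and $g_{j+1}\le\Lambda^2g_j$ for some constant $\Lambda>1$.

(ii) $\lambda_{m+1}/\lambda_m\to0$, and the span of $v_1,\dots,v_m$ converges.

(iii) The moment generating function of $X$ converges near the origin to that of a law $\nu_\theta$. For all small $\xi$ with $(\xi_1,\dots,\xi_m)\ne0$, the tilted law proportional to $e^{\xi\cdot X}\nu_\theta$ is not an affine image of $\nu_\theta$.

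Condition (iii) says that each of the $m$ stiff fields changes the shape of the limiting fluctuations. This is what one expects at a generic non-Gaussian fixed point.

\begin{theorem}
\label{integer}
(a) At almost every point of a $C^2$ submanifold of codimension $k<n$, for all large $j$, every unit tangent vector $v$ satisfies $v\cdot gv\le V(\log L)^2$. In particular $y_{k+1}\to d/2$ there.

(b) The scaling points of order $m$ lie on countably many Lipschitz graphs of dimension $n-m$. With $k<m$ knobs, almost no material has such a point.
\end{theorem}

\begin{proof}
(a) In a chart $\gamma(u)$ of the submanifold,
\[
\sum_\alpha\partial_\alpha\gamma\cdot g\,\partial_\alpha\gamma=\sum_\alpha\big[\partial_\alpha^2(F\circ\gamma)-\nabla F\cdot\partial_\alpha^2\gamma\big].
\]
Since $|\nabla F|\le V$, the divergence theorem bounds the integral of the right side over a closed ball in the chart by $CV$. The set where the claimed bound fails at size $L$ thus has measure $O(j^{-2})$, and the Borel--Cantelli lemma applies. The min-max principle then gives $\lambda_{k+1}\le V(\log L)^2$.

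(b) Consider laws with invertible covariance and a moment generating function finite near the origin. Normalize such a law to unit covariance, and let $T_p$ be its cumulant tensors. The formula
\[
\dist=\min_{O\in O(n)}\sum_{p\ge3}2^{-p}\min(1,|O\,T_p-T_p'|)
\]
defines a separable pseudometric. It vanishes exactly when two laws are affine images of each other.

Fix a scaling point $\theta$. Let $\mu_j(\theta')$ be the law of $\Phi$ at $\theta'=\theta+\sum_i\xi_i\lambda_i^{-1/2}v_i$. It is an affine image of the law of $X$ tilted by $\xi$. Moment generating functions that converge near the origin do so locally uniformly, with all derivatives. So for some $\delta>0$, $\mu_j(\theta')$ converges in the pseudometric to the tilt of $\nu_\theta$, uniformly in $|\xi|\le\delta$.

Split $\xi=(\xi',\xi'')$ after coordinate $m$. By (iii) and compactness, there are a rational $\epsilon>0$ and an integer $j_0$ with two properties for all $j\ge j_0$. First, $\dist(\mu_j(\theta),\nu_\theta)<\epsilon$. Second,
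\begin{equation}
\label{shape}
\dist(\mu_j(\theta'),\nu_\theta)>2\epsilon
\end{equation}
whenever $\delta/\Lambda\le|\xi|\le\delta$ and $|\xi'|\ge|\xi''|$.

Divide the scaling points into countably many classes, so that within a class $\epsilon$ and $j_0$ are the same and the limit laws are within $\epsilon$ of one another. If $\theta'$ is in the class of $\theta$, then Eq.~\eqref{shape} fails for every $j\ge j_0$.

Let $\theta'\ne\theta$ in this class be close to $\theta$. By (i), $|\xi|$ tends to infinity with $j$ and grows by a factor of at most $\Lambda$ per step. It therefore lies in $[\delta/\Lambda,\delta]$ for some $j\ge j_0$, and this $j$ tends to infinity as $\theta'\to\theta$. For that $j$ we must have $|\xi'|<|\xi''|$. The projection of $\theta'-\theta$ on the span of $v_1,\dots,v_m$ then has length at most $(\lambda_{m+1}/\lambda_m)^{1/2}|\theta'-\theta|$.

By (ii), there are thus an $(n-m)$-plane $\Pi_\theta$ and a radius $r_\theta>0$ such that $\theta'-\theta$ makes an angle below $1/10$ with $\Pi_\theta$, for all $\theta'$ in the class within distance $r_\theta$ of $\theta$. Subdivide each class countably, so that in each piece all the $\Pi_\theta$ are within angle $1/10$ of one plane and all the $r_\theta$ exceed the diameter of the piece. Each piece is a Lipschitz graph over a subset of that plane. For $k<m$ these graphs have zero $(n-k)$-dimensional measure, and so their projections onto the materials are null.
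\end{proof}

In summary, random decimation of a short-range model preserves the information in every direction of divergent susceptibility. For almost every material, the exponents of these directions obey the phase rule $S_k\le0$ asymptotically (Eq.~\ref{bound}), and short-range models approach every list of exponents that it permits. The scarcity of strongly relevant parameters thus follows from extensivity and the Boltzmann form alone (Eq.~\ref{mth}). The stronger statement that there are no more relevant parameters than knobs does not follow, even when the interactions are local and an exact analytic RG exists.

These results have limits. Theorem~\ref{phaserule} concerns almost every material, and says nothing about one given Hamiltonian. It does not bound the number of logarithmic divergences, or of directions whose RG exponents lie between $0$ and $d/2$. The critical points of Theorem~\ref{examples} lie on a totally disconnected set, so they do not form a boundary between two phases. They persist under small changes of the weight $w$, but we make no claim about perturbations that break the Potts symmetry of the corridors.

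Our examples have either finite energies or translation invariance, and we have not obtained both together. It would be interesting to know whether that combination, perhaps with reflection positivity, restores the integer rule. Theorem~\ref{integer} gives two routes to such a result, and neither requires constructing an RG transformation.

\end{document}
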